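# SOLVABILITY OF A HOMOGENEOUS POLYNOMIAL COMPLEMENTARITY PROBLEM FOR EVERY CONSTANT TERM IS Π₂ᵖ-COMPLETE IN DEGREE ONE AND ∀∃ℝ-COMPLETE IN EACH HIGHER DEGREE

Claude

*Autonomous unpublished manuscript*

A map $G$ has the Q-property if the system $z\ge0$, $G(z)+q\ge0$, $\langle z,G(z)+q\rangle=0$ is solvable for every $q$. We prove that recognizing this property is $\Pi_2^p$-complete for linear maps, even for nondegenerate matrices with entries $0,\pm1,\pm2$. For homogeneous polynomial maps of any fixed degree $m\ge2$ it is $\forall\exists\mathbb R$-complete, even for $R_0$-maps. Hence no efficiently constructible condition with the logical form of regularity is both necessary and sufficient, unless the corresponding complexity hierarchy collapses.

## 1. INTRODUCTION

Given a continuous map $F:R^n_+\to R^n$, the complementarity problem asks for a vector $z$ with

$$z\ge0,\qquad F(z)\ge0,\qquad \langle z,F(z)\rangle=0. \tag{1}$$

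Parida and Roy (1982) regard the characterization of the solvable $F$ as a central task of the theory. Two of their three theorems concern $F=G+q$ with $G$ homogeneous. One of these, which extends a theorem of Karamardian (1972), assumes that a system built from $G$ and a positive vector $d$ is inconsistent. This regularity hypothesis does not involve $q$, so it gives a solution for every $q$. It is natural to ask for a hypothesis of the same kind which is also necessary.

For linear $G$ this is the old problem of characterizing Q-matrices (Murty 1972; Cottle, Pang and Stone 1992). Regularity is necessary among $P_0$-matrices (Aganagić and Cottle 1979), and other special classes are still being studied (Pratihar, Gowda and Sivakumar 2026). Naiman and Stone (1998) and De Loera and Morris (1999) gave homological and polyhedral tests. Deciding solvability for one $q$ is NP-complete (Chung 1989), and several related matrix classes are coNP-complete to recognize (Coxson 1994; Tseng 2000).

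For polynomial $G$, that is, for tensors, sufficient conditions by regularity and by topological degree are in Che, Qi and Wei (2016) and Gowda (2017). Bürgisser and Cucker (2009) determined the complexity of surjectivity for maps given by general algebraic circuits. As far as we know, the complexity of the Q-property has not been determined in any degree.

We determine it in every degree. The obstacle to a reduction is that each auxiliary equation has its own coordinate of $q$, which is arbitrary and may corrupt the computation being encoded. Lemma 3 overcomes this by obtaining solutions from sign changes between the unbounded ends of curves, where the constants have no influence on the sign.

## 2. NOTATIONS AND PRELIMINARIES

We write $\xi^+=\max(\xi,0)$, and $1_\sigma$ for the indicator vector of a set $\sigma$. A *form* is a homogeneous polynomial with integer coefficients. A *map of degree* $m$ is a map whose components are forms of degree $m$. In the decision problems below, $m$ is fixed and the dimension is part of the input.

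The solution set of (1) for $F=G+q$ is denoted by $S(G,q)$. We call $G$ a *Q-map* if $S(G,q)\ne\emptyset$ for all $q$, and an *$R_0$-map* if $S(G,0)=\{0\}$. The components of $G$ and $q$ paired with a variable $\xi$ are written $G_\xi$ and $q_\xi$. The *condition for* $\xi$ is

$$\xi\ge0,\qquad G_\xi+q_\xi\ge0,\qquad \xi\,(G_\xi+q_\xi)=0.$$

A matrix $M$ is *nondegenerate* if no principal minor vanishes; it is then $R_0$. It is a *$Q_0$-matrix* if $S(M,q)\neq\emptyset$ whenever $Mz+q\ge0$ for some $z\ge0$.

$\Pi_2^p$ and $\Sigma_2^p$ are the two classes on the second level of the polynomial hierarchy. The class $\forall\exists\mathbb R$ consists of the problems reducible in polynomial time to the truth of a sentence $\forall u\,\exists v\,\Phi(u,v)$. Here $u,v$ are real vectors and $\Phi$ is a Boolean combination of integer polynomial inequalities. The complementary class is $\exists\forall\mathbb R$. We use the following results of Stockmeyer (1976) and of Schaefer and Štefankovič (2024), respectively.

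*Lemma 1* — (a) It is $\Pi_2^p$-complete to decide, for a Boolean formula $\varphi$, whether for every $u\in\{0,1\}^k$ there is $v\in\{0,1\}^l$ satisfying $\varphi(u,v)$.

(b) It is $\forall\exists\mathbb R$-complete to decide, for an integer polynomial $f$, whether for every $u\in[0,1]^k$ there is $v\in[0,1]^l$ with $f(u,v)\ge0$. This remains so when the degree of $f$ is at most a suitable absolute constant.

We may assume $k,l\ge1$. In (b), build each monomial by successive multiplications, take the products as further existential variables in $[0,1]$, and write each defining equation as two inequalities. This shows that it is $\forall\exists\mathbb R$-hard to decide, for integer polynomials $e_1,\dots,e_r$ of degree at most two, whether the set

$$B=\{u\in[0,1]^k:\ \text{no } v\in[0,1]^l \text{ satisfies } e_j(u,v)\le0 \text{ for all } j\} \tag{2}$$

is empty. By compactness, $B$ is relatively open in $[0,1]^k$.

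We also need a standard consequence of the $R_0$-property.

*Lemma 2* — Let $H(x,y)$ be of degree $m$ in $(x,y)$, and let $H(0,\cdot)$ be an $R_0$-map. If $(x^i,q^i)\to(x,q)$ and $y^i\in S(H(x^i,\cdot),q^i)$, then $\{y^i\}$ is bounded and its limit points lie in $S(H(x,\cdot),q)$.

PROOF: If $\|y^i\|\to\infty$ along a subsequence, a limit point of $y^i/\|y^i\|$ is a nonzero element of $S(H(0,\cdot),0)$. The second assertion follows by continuity. ∎

## 3. MAIN RESULTS

Both theorems rest on one construction. Fix $m\ge1$, and take variables $x=(x_1,\dots,x_p)$ and a further vector of variables $y$. A *state* is a subset of $\{1,\dots,p\}$. The data are:

- a map $H(x,y)$ of degree $m$, with one component for each coordinate of $y$;
- a form $D(x,y)$ of degree $m$;
- a Boolean circuit recognizing a family of nonempty states, called the *test states*.

We assume that

$$x\ge0,\ y\in S(H(x,\cdot),0)\ \Longrightarrow\ D(x,y)\ge0,\qquad\text{and}\qquad S(H(0,\cdot),0)=\{0\}. \tag{3}$$

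There are three *kinds* of state: the empty state, the test states, and the remaining states, which we call *neutral*.

Introduce variables $t,a,b$, and put

$$G_{x_j}=t^m-x_j^m,\qquad G_a=t^m-a^m,\qquad G_y=H(x,y),\qquad G_b=t^m+D(x,y)-b^m. \tag{4}$$

Let $P$ be a form of degree $m$ in the variables already introduced. A *gate with input* $P$ is a new variable $g$ with $G_g=g^m-P$. We call $g^m$ the *value* of the gate. The condition for $g$ says exactly that this value is $(P-q_g)^+$.

Suppose $q_g=0$ and $P=t^m-\sum\xi^m$, where the sum runs over distinct earlier variables, each equal to $0$ or $t$. Then the gate computes their NOR, with $t^m$ standing for "true". Using such gates, construct three gates with values $W_0,W_1,W_2$ which, for $x=t1_\sigma$ and zero constants, indicate that $\sigma$ is empty, a test state, or neutral, respectively.

Add four gates with values $Z_1,\dots,Z_4$ and respective inputs

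$$W_0-G_a,\qquad W_0-a^m,\qquad W_1-G_b,\qquad W_1-b^m.$$

Finally put

$$h=W_2+Z_1-Z_2+Z_3-Z_4,\qquad G_t=t^m+2h. \tag{5}$$

This defines a map $G$ of degree $m$, computable from the data in polynomial time. Two-valued variables like the $x_j$ and the simulation of circuits by gates are familiar devices; compare Chung (1989). The essential part here is the pair $a,b$.

Given $q$, let $t_0\ge0$ be the least $t\ge0$ for which $t^m+q_a$ and all the $t^m+q_{x_j}$ are nonnegative. For $t\ge t_0$ define

$$x_j^\sigma(t)=(t^m+q_{x_j})^{1/m}\quad(j\in\sigma),\qquad x_j^\sigma(t)=0\quad(j\notin\sigma).$$

A *profile* of $\sigma$ is a continuous function on $[t_0,\infty)$ of the form

$$\gamma(t)=t^m+q_b+D(x^\sigma(t),y(t)),\qquad y(t)\in S(H(x^\sigma(t),\cdot),q_y).$$

The selection $y(t)$ itself need not be continuous.

*Lemma 3* — The map $G$ is an $R_0$-map, and the following hold.

(a) If a test state has a profile which is not everywhere positive, then $S(G,q)\ne\emptyset$.

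(b) Suppose that the empty state has a positive profile. Suppose also that for each $j$ there is a state $\sigma\not\ni j$ such that $\sigma$ and $\sigma\cup\{j\}$ are of different kinds and have positive profiles, which agree at $t_0$ if $t_0^m+q_{x_j}=0$. Then $S(G,q)\ne\emptyset$.

(c) Let a vector $q_y$ and numbers $c$, $\delta>0$, $\tau>0$ be given. Suppose that, whenever $t\ge\tau$ and $y\in S(H(t1_\sigma,\cdot),q_y)$,

$$D(t1_\sigma,y)\le c\ \text{ if }\sigma=\emptyset,\qquad D(t1_\sigma,y)\ge c+\delta\ \text{ if }\sigma\text{ is a test state}.$$

Then $q_y$ extends to a vector $q$ with $S(G,q)=\emptyset$.

PROOF: Call a point a *partial solution* if $t\ge0$ and the conditions for all variables other than $t$ hold. By (4), a partial solution is specified by:

- a number $t\ge t_0$ and a state $\sigma$, with $x=x^\sigma(t)$;
- a point $y\in S(H(x,\cdot),q_y)$ such that $\gamma=t^m+q_b+D(x,y)\ge0$;
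- a sign $\alpha$, with $a^m=t^m+q_a$ if $\alpha=1$, and $a=0$ if $\alpha=-1$;
- a sign $\beta$, with $b^m=\gamma$ if $\beta=1$, and $b=0$ if $\beta=-1$.

The gates are then determined. For fixed $q$, their values are continuous functions of $(t,x,a,b,\gamma)$.

Call $q$ *exact* if $q_x=0$, the gates $Z_1$ and $Z_3$ have constants $q_a$ and $q_b$, and all other gates have constant zero. For exact $q$, the identity $W-(W-\xi)^+=\min(W,\xi)$ gives

$$h=\begin{cases}\alpha\min(t^m,\,t^m+q_a)&\text{if }\sigma=\emptyset,\\ \beta\min(t^m,\gamma)&\text{if }\sigma\text{ is a test state},\\ t^m&\text{if }\sigma\text{ is neutral.}\end{cases} \tag{6}$$

For arbitrary $q$, formula (6) holds with an error bounded in terms of $q$ and $G$ alone. Indeed, each $x_j^m$ differs from its value for exact $q$ by at most $|q_{x_j}|$, there are finitely many gates, and $\xi\mapsto\xi^+$ is Lipschitz.

Let $q=0$. If $t=0$, then (3) and (4) force $x,a,y,b$ to vanish, and then all gates vanish. If $t>0$, then $\gamma\ge t^m$ by (3), so $h=\pm t^m$ and $G_t\ne0$. Hence $G$ is an $R_0$-map.

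Now let $q$ be arbitrary. By Lemma 2 applied to $(x^\sigma(t),y(t))/t$, and by (3), every profile satisfies

$$\liminf_{t\to\infty}\gamma(t)/t^m\ge1. \tag{7}$$

Consider a half-line on which a profile of $\sigma$ is nonnegative. Each choice of $\alpha,\beta$ gives a family of partial solutions over it, along which $G_t+q_t$ is a continuous function $f_{\sigma\alpha\beta}(t)$. By (5), (6) and (7), its sign for large $t$ is

$$\alpha\ \text{ for the empty state},\qquad\beta\ \text{ for a test state},\qquad +1\ \text{ for a neutral state}. \tag{8}$$

A zero of $f_{\sigma\alpha\beta}$ gives an element of $S(G,q)$. In particular, $S(G,q)\neq\emptyset$ whenever two of these functions have the same initial value and opposite signs for large $t$.

In (a), the profile has a largest zero $t_1$ by (7). On $[t_1,\infty)$, fix $\alpha$ and take $\beta=\pm1$. The two functions agree at $t_1$, where $b=0$, and have opposite signs for large $t$. This proves (a).

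In (b) there are three possibilities for $t_0$.

If $t_0=0$, take the empty state and $\alpha=1$. The function is positive for large $t$, so either it has a zero or it is nonnegative at $t=0$. Both alternatives give a solution.

If $t_0^m+q_a=0$, take the empty state, fix $\beta$, and take $\alpha=\pm1$. The two functions agree at $t_0$ and have opposite signs for large $t$.

Otherwise $t_0^m+q_{x_j}=0$ for some $j$. Take the states $\sigma$ and $\sigma\cup\{j\}$ of the hypothesis. Since their kinds differ, (8) provides a pair $(\alpha,\beta)$ giving them opposite signs for large $t$. At $t_0$ they have the same $(t,x,a,b,\gamma)$, so the two functions agree there. This proves (b).

For (c), take the exact $q$ with the given $q_y$ and

$$q_a=q_t=-\tau^m,\qquad q_b=-\tau^m-c-\delta/2.$$

Every partial solution has $t\ge\tau>0$. Put $\theta=t^m-\tau^m\ge0$. A solution would have to satisfy $\theta+2h=0$, and

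$$\gamma=\theta+D-c-\delta/2\ge0.$$

If $\sigma=\emptyset$, then $\theta\ge\delta/2$ and $h=\pm\theta$. If $\sigma$ is a test state, then $|h|\ge\min(t^m,\theta+\delta/2)>\theta$. If $\sigma$ is neutral, then $h=t^m>0$. In each case $\theta+2h\ne0$. ∎

We first apply the lemma to linear maps.

*Theorem 1* — Deciding whether an integer matrix is a Q-matrix is $\Pi_2^p$-complete. Hardness holds for nondegenerate matrices which have entries in $\{0,\pm1,\pm2\}$ and are lower triangular except for their last column.

PROOF: We begin with membership. The solvable $q$ form the union of the finitely many closed complementary cones, each generated by $n$ columns of $[I,-M]$. Consider the arrangement of all hyperplanes spanned by columns of $[I,-M]$. A complementary cone either lies in one of these hyperplanes, or is full-dimensional with its facets in them. Hence each open cell of the arrangement consists entirely of solvable vectors or entirely of unsolvable ones.

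The unsolvable vectors form an open set. So if $M$ is not a Q-matrix, some open cell is unsolvable. This cell is described by inequalities $\langle c_i,q\rangle>0$, where each $c_i$ is an integer vector of polynomial length. The feasible system $\langle c_i,q\rangle\ge1$ has a rational solution of polynomial length, regardless of the number of inequalities (Schrijver 1986, Chapter 10). Solvability for a given rational $q$ is in NP. Thus the non-Q-matrices form a language in $\Sigma_2^p$.

For hardness, let $\varphi$ be as in Lemma 1(a). Take $m=1$, $p=2k+l$, $y\in R^k$, and

$$H_i=y_i-x_i+x_{k+i},\qquad D=\sum_{i=1}^k(x_i-y_i).$$

The test states are those with $1_\sigma=(u,e-u,v)$ and $\varphi(u,v)$ true, where $e=(1,\dots,1)$. They are nonempty.

Write $\omega=q_y$. The conditions for $y$ have the unique solution $y_i=(x_i-x_{k+i}-\omega_i)^+$, at which

$$D=\sum_{i=1}^k\min(x_i,\ x_{k+i}+\omega_i)\ \ge\ c:=\sum_{i=1}^k\min(0,\omega_i). \tag{9}$$

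The inequality holds term by term. In particular (3) holds. Each state has exactly one profile $\gamma_\sigma$, and

$$\gamma_\sigma(t)\ge\gamma_\emptyset(t)=t+q_b+c.$$

Suppose that the sentence is true, and let $q$ be arbitrary. If $\gamma_\emptyset(t_0)>0$, all profiles are positive, and Lemma 3(b) applies with the pairs $\emptyset,\{j\}$.

If $\gamma_\emptyset(t_0)\le0$, put $u_i=0$ when $\omega_i\ge0$ and $u_i=1$ when $\omega_i<0$. Choose $v$ satisfying $\varphi(u,v)$, and let $\sigma$ be the corresponding test state. In this state $x_i=0$ when $\omega_i\ge0$, and $x_{k+i}=0$ when $\omega_i<0$. So equality holds in (9), $\gamma_\sigma=\gamma_\emptyset$, and Lemma 3(a) applies. Hence $G$ is a Q-map.

Suppose instead that no $v$ satisfies $\varphi(u^*,v)$ for some $u^*$. Put $\omega_i=1-2u_i^*$, and let $x=t1_\sigma$ with $t\ge1$. Every test state has $u_i\ne u_i^*$ for some $i$. If $u_i^*=0$, the $i$th term of $D$ in (9) is $\min(t,1)=1$, while that of $c$ is $0$. If $u_i^*=1$, these terms are $\min(0,t-1)=0$ and $-1$. Thus $D\ge c+1$ on test states, and $D=c$ on the empty state. By Lemma 3(c), $G$ is not a Q-map.

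Finally, order the variables as $x,a,y,b$, then the gates in order of construction, and then $t$. The matrix of $G$ is lower triangular except for its last column, and its diagonal entries are $\pm1$. The off-diagonal entries are $0,\pm2$ in the last row and $0,\pm1$ elsewhere. Modulo 2 the last row is a unit vector, so every principal minor is odd. ∎

*Corollary 1* — Recognizing $Q_0$-matrices is $\Pi_2^p$-complete.

PROOF: The matrix $M$ just constructed admits $z\ge0$ with $Mz>0$. Take $t=1$, $x=0$, $a=b=0$ and $y_i=1/(2k)$. Give each gate in turn a nonnegative value larger than its input, and then increase $Z_1$ until $G_t>0$. Every $q$ is therefore feasible, and $M$ is $Q_0$ exactly when it is Q.

For membership, the feasible $q$ form a full-dimensional cone whose facets lie in the arrangement used above. If it contains an unsolvable vector, it contains an unsolvable open cell, and the earlier argument applies. ∎

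*Remark 1*: Solving the conditions one at a time shows that a triangular matrix is a Q-matrix exactly when its diagonal is positive. A single unrestricted column thus produces the full complexity of the problem.

For $m\ge2$ we must encode a search over real vectors, and we do so with a penalty function. Let $e_1,\dots,e_r$ be as in (2), and put $N=r+l$. With $u=(u_0,u_1,\dots,u_k)$, define forms of degree $m$ by

$$E_j(u,v)=u_0^m\,e_j\Big(\frac{u_1}{u_0},\dots,\frac{u_k}{u_0},\frac v{u_0}\Big)\quad(j\le r),\qquad E_{r+i}(u,v)=v_i^m-u_0^m\quad(i\le l).$$

Let $w=(v,\lambda)\in R^l\times R^N$, and define a map $K(u,w)$ of degree $m$ by

$$K_{v_i}=\sum_{j=1}^N\lambda_j\frac{\partial E_j}{\partial v_i},\qquad K_{\lambda_j}=\lambda_j^m+u_0^{m-1}\lambda_j-E_j.$$

Let $\kappa\ge1$ be the largest sum of the absolute values of the coefficients of a component of $K$. Put $C=4\kappa N^2$.

*Lemma 4* — (a) $K(0,\cdot)$ is an $R_0$-map, and $S(K(u,\cdot),\omega)\ne\emptyset$ for all $u\ge0$ and all $\omega$.

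(b) There is a vector $\omega$ such that every element of $S(K(0,\cdot),\omega)$ is strictly positive.

(c) Suppose that $0<\eta\le u_0$, that $\|\omega\|_\infty\le\kappa\eta^m$, and that $(u_1,\dots,u_k)/u_0\in[0,1]^k\setminus B$. Then some element of $S(K(u,\cdot),\omega)$ satisfies $\sum_j\lambda_j\le C\eta$.

PROOF: By complementarity and Euler's identity, an element of $S(K(0,\cdot),\omega)$ satisfies

$$m\sum_j\lambda_jE_j(0,v)=-\langle\omega_v,v\rangle,\qquad \lambda_jE_j(0,v)=\lambda_j^{m+1}+\omega_{\lambda_j}\lambda_j. \tag{10}$$

For $\omega=0$ this gives $\lambda=0$. The condition for $\lambda_{r+i}$ then gives $v_i=0$. So $K(0,\cdot)$ is $R_0$.

Fix $u\ge0$. Let $\psi(\xi)$ be the nonnegative root of $\lambda^m+u_0^{m-1}\lambda=\xi^+$, and put

$$\Psi(\xi)=\int_0^\xi\psi=\frac m{m+1}\psi(\xi)^{m+1}+\frac12u_0^{m-1}\psi(\xi)^2.$$

The function $\Psi$ is nonnegative, nondecreasing and continuously differentiable, and $\Psi(\xi)\ge\xi$ for large $\xi$. Consider

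$$V(v)=\sum_{j=1}^N\Psi\big(E_j(u,v)-\omega_{\lambda_j}\big)+\langle\omega_v,v\rangle.$$

Since $m\ge2$, the terms with $j>r$ make $V$ coercive on $R^l_+$. Let $\bar v$ be a minimizer, and put $\bar\lambda_j=\psi(E_j(u,\bar v)-\omega_{\lambda_j})$. The first-order conditions at $\bar v$ and the definition of $\psi$ say that $(\bar v,\bar\lambda)\in S(K(u,\cdot),\omega)$. This proves (a).

For (b), give $\omega$ the entry $-1$ at each $\lambda_{r+i}$ and the entry $-\varepsilon$ elsewhere, with $\varepsilon\geq 0$. Every solution has $\lambda_{r+i}\ge1$. If $\varepsilon=0$, all terms of the first sum in (10) are nonnegative, so $v=0$ and $\lambda_j=0$ for $j\le r$. By Lemma 2, these coordinates tend to zero uniformly over all solutions as $\varepsilon\to0$. Hence (10) gives

$$m\sum_iv_i^m\le\varepsilon\sum_iv_i+o(1)\|v\|^m,$$

and so $\|v\|^{m-1}=O(\varepsilon)$.

If $v_i=0$, only the terms with $j\le r$ contribute to $K_{v_i}$, and $K_{v_i}=o(\varepsilon)$. If $\lambda_j=0$ with $j\le r$, then $K_{\lambda_j}=O(\|v\|^m)=o(\varepsilon)$. But a solution has $K_{v_i}\ge\varepsilon$ and $K_{\lambda_j}\ge\varepsilon$. For small $\varepsilon>0$, therefore, no coordinate vanishes.

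For (c), put $\mu=\kappa\eta^m\le\kappa u_0^m$. By hypothesis there is $\tilde v\in[0,u_0]^l$ with $E_j(u,\tilde v)\le0$ for all $j$. Since $\Psi(\mu)\le\mu^2/(2u_0^{m-1})\le\kappa\mu u_0/2$, we have

$$V(\tilde v)\le N\mu u_0(\kappa/2+1).$$

Take $(\bar v,\bar\lambda)$ as above, and let $\Lambda=\max_j\bar\lambda_j$. The condition for $\lambda_{r+i}$ gives

$$\bar v_i^m\le u_0^m+\mu+u_0^{m-1}\Lambda+\Lambda^m\le(2\kappa u_0+\Lambda)^m.$$

Consequently

$$V(\bar v)\ge\tfrac12u_0^{m-1}\Lambda^2-N\mu(2\kappa u_0+\Lambda).$$

From $V(\bar v)\le V(\tilde v)$ we obtain $u_0^{m-1}\Lambda^2\le2N\mu(4\kappa u_0+\Lambda)$. As $\eta\le u_0$ and $m\ge2$, this implies

$$\Lambda^2\le8\kappa^2N\eta^2+2\kappa N\eta\Lambda.$$

Hence $\Lambda\le4\kappa N\eta$, and (c) follows. ∎

*Theorem 2* — For each fixed $m\ge2$, deciding whether a map of degree $m$ is a Q-map is $\forall\exists\mathbb R$-complete. Hardness holds for $R_0$-maps.

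PROOF: Membership is immediate from the definition. For hardness, we construct in polynomial time an $R_0$-map which is a Q-map exactly when the set $B$ in (2) is empty.

Take $y=(\rho,\eta,u_0,\dots,u_{k+1},w)$, and put

$$H_\rho=\rho^m,\qquad H_\eta=\eta^m,\qquad H_{u_i}=u_i^m+x_1^m,\qquad H_w=K(u_0,\dots,u_k,w).$$

List the following linear forms as $L_3,\dots,L_p$:

$$\rho-u_i\ \ (0\le i\le k+1),\qquad u_0-u_i\ \ (1\le i\le k),\qquad u_0-\eta,\qquad \sum_j\lambda_j-C\eta; \tag{11}$$

$$w_i+u_{k+1},\qquad \eta-w_i+u_{k+1}\qquad(\text{for each coordinate }w_i\text{ of }w). \tag{12}$$

Define

$$D=x_2^{m-1}(x_1-\rho)+\sum_{j=3}^px_j^{m-1}L_j(y).$$

The test states are $\{1,2\}$, the sets $\{j\}$ with $j\ge3$, and the sets $\{1,j\}$ for which $L_j$ is in (12). The variable $x_1$ serves to switch $u$ off, so that the forms (12) can measure $q_w$.

If $q_y=0$, then $\rho$, $\eta$ and all $u_i$ vanish, and $w=0$ by Lemma 4(a). Then $D=x_2^{m-1}x_1\ge0$. So (3) holds, and the resulting map $G$ is $R_0$.

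*Suppose that $S(G,q)=\emptyset$.* The conditions for $\rho$ and $\eta$ fix their values independently of $t$ and of the state. The condition for $u_i$ gives $u_i^m=(-q_{u_i}-x_1^m)^+$. Let $\bar u_i$ be its value when $x_1=0$, and put $\bar u=(\bar u_0,\dots,\bar u_k)$. By Lemma 4(a), the conditions for $w$ can always be satisfied.

Write $\xi_j(t)=(t^m+q_{x_j})^{1/m}$. The states $\emptyset$ and $\{1\}$ have the profile $\gamma_0(t)=t^m+q_b$. The state $\{1,2\}$ has the profile

$$\gamma_0(t)+\xi_2(t)^{m-1}(\xi_1(t)-\rho). \tag{13}$$

For each fixed $w\in S(K(\bar u,\cdot),q_w)$ and each $j\ge3$, the state $\{j\}$ has the profile

$$\gamma_0(t)+\xi_j(t)^{m-1}L_j(\rho,\eta,\bar u,\bar u_{k+1},w). \tag{14}$$

By Lemma 3(a), the functions (13) and (14) are positive. If $\gamma_0(t_0)>0$, then Lemma 3(b) would apply with the pairs $(\emptyset,\{1\})$, $(\{1\},\{1,2\})$ and $(\emptyset,\{j\})$ for $j\ge3$. Therefore $\gamma_0(t_0)\le0$. Evaluating (13) and (14) at $t_0$, we find

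$$\xi_1(t_0)>\rho>\bar u_i\ \ (0\le i\le k+1),\qquad \bar u_0>\bar u_i\ \ (1\le i\le k),\qquad \bar u_0>\eta, \tag{15}$$

$$\sum_j\lambda_j>C\eta\quad\text{for every }w\in S(K(\bar u,\cdot),q_w). \tag{16}$$

By (15), in every state containing $1$, all the $u_i$ vanish for all $t\ge t_0$. Choose $w^0\in S(K(0,\cdot),q_w)$. The test states $\{1,j\}$, $j\ge 3$, then have the profiles

$$\gamma_0(t)+\xi_j(t)^{m-1}L_j(\rho,\eta,0,0,w^0).$$

These are positive at $t_0$, so (12) gives $0<w_i^0<\eta$ for all $i$. Complementarity now forces $q_w=-K(0,w^0)$, and hence $\|q_w\|_\infty\le\kappa\eta^m$. Comparing (15) and (16) with Lemma 4(c), we conclude that

$$(\bar u_1,\dots,\bar u_k)/\bar u_0\in B. \tag{17}$$

*Conversely, suppose that $B\ne\emptyset$.* Since $B$ is relatively open, it contains a point $u^*\in[0,1)^k$. Put $\bar u=(1,u^*)$.

No element of $S(K(\bar u,\cdot),0)$ has $\lambda=0$, because then all $E_j(\bar u,v)\le0$, contrary to $u^*\in B$. By Lemma 2 there are $c_1,c_2>0$ such that, for all sufficiently small $q_w$, every element of $S(K(\bar u,\cdot),q_w)$ satisfies

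$$\sum_j\lambda_j\ge c_1,\qquad\|w\|_\infty\le c_2.$$

Fix $0<\eta<\min(1,c_1/C)$. Let $q_w$ be a positive multiple of the vector in Lemma 4(b). Take it so small that the bounds just stated hold and that every element of the compact set $S(K(0,\cdot),q_w)$ has all coordinates in $(0,\eta)$. This is possible by homogeneity. Put

$$\bar u_{k+1}=c_2+1,\qquad\rho=c_2+2,\qquad\tau=c_2+3,$$

$$q_\rho=-\rho^m,\qquad q_\eta=-\eta^m,\qquad q_{u_i}=-\bar u_i^m.$$

Let $t\ge\tau$ and $x=t1_\sigma$. If $1\notin\sigma$, then $u_i=\bar u_i$, and all forms (11) and (12) are positive at every solution $y$. If $1\in\sigma$, then all $u_i=0$, the forms (12) are positive at every solution, and $x_1-\rho\ge1$.

The two solution sets are compact and independent of $t$, and $t\ge1$. Hence $D\ge\delta$ on all test states, for some $\delta>0$. Since $D=0$ on the empty state, Lemma 3(c) shows that $G$ is not a Q-map. ∎

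The regularity conditions of Karamardian and of Parida and Roy assert that, for a suitable vector $d$, a certain system is inconsistent. Theorems 1 and 2 limit every condition of this form.

*Corollary 2* — (a) Consider a criterion "there is a rational vector $d$ of polynomial length such that $\Phi_{M,d}(z)$ is inconsistent". Here $\Phi_{M,d}$ is a Boolean combination of linear inequalities, computed from $(M,d)$ in polynomial time. If such a criterion characterizes the Q-matrices among nondegenerate integer matrices, then $\Sigma_2^p=\Pi_2^p$.

(b) Fix $m\ge2$, and consider a criterion "there is a real vector $d$ such that $\Phi_G(d,z)$ has no real solution $z$". Here $\Phi_G$ is a Boolean combination of polynomial inequalities, computed from $G$ in polynomial time. If such a criterion characterizes the Q-maps among $R_0$-maps of degree $m$, then $\exists\forall\mathbb R=\forall\exists\mathbb R$.

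PROOF: The criteria define languages in $\Sigma_2^p$ and $\exists\forall\mathbb R$, respectively. Composing them with our reductions gives $\Pi_2^p\subseteq\Sigma_2^p$ and $\forall\exists\mathbb R\subseteq\exists\forall\mathbb R$. Taking complements gives equality. ∎

A matrix which is not a Q-matrix always has an unsolvable $q$ of polynomial length. The next corollary shows, without any complexity assumption, that this fails in every higher degree.

*Corollary 3* — Fix $m\ge2$. For each $\nu\ge1$ one can construct, in time polynomial in $\nu$, an $R_0$-map $G$ of degree $m$ which is not a Q-map and has the following property. Every $q$ with $S(G,q)=\emptyset$ has two coordinates whose ratio lies strictly between $0$ and $2^{-2^\nu}$.

PROOF: In (2), take $k=1$, existential variables $v_0,\dots,v_\nu$, and the inequalities

$$1-2v_0\le0,\qquad v_{i-1}^2-v_i\le0\quad(1\le i\le\nu),\qquad uv_\nu-u^2\le0.$$

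Then $B=(0,2^{-2^\nu})$. By (17), every unsolvable $q$ satisfies $0<q_{u_1}/q_{u_0}<2^{-m2^\nu}$. ∎

*Remark 2*: Our constructions use growing dimension and impose no symmetry. They leave open the complexity of the Q-property for symmetric matrices and symmetric tensors.
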